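\documentclass[aps,pra,notitlepage,nofootinbib,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Conditional channel min-entropy obeys reciprocity bounds under exchange of the parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite-dimensional bipartite quantum channel has two conditional min-entropies, one for each choice of the party that serves as memory. They fix what the channel is worth to either party in the resource theory of conditional athermality. We ask how different the two can be. When all four ports have the same dimension $d$, we prove that their distances from the value of the swap gate differ by at most a factor of two, both in one shot and asymptotically. For unitary gates we determine, to leading order in $\log d$, the exact joint range of the four entropies of a gate and its inverse. We then let the Hamiltonian vary. For a unitary gate that preserves the local dimensions, the largest surplus of conditional max-free energy over the identity equals the max-relative entropy of signaling. The surpluses of the two parties obey the dimension-free inequality $2^{w_A}+2^{-w_B}\geq2$. Thus any level of signaling below one bit in one direction bounds the signaling in the other, while no such bound exists at two bits. For gates that tend to the identity we find the exact region of surpluses, and the threshold is exactly two bits. Finally, we construct gates that carry more than $\log d-1$ qubits one way and have an entanglement-assisted capacity of at most four bits the other way.
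\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation and Background}
Let Alice hold the ports $A',A$ and Bob the ports $B',B$ of a quantum channel $\n_{A'B'\to AB}$. Badhani and Das~\cite{BD26} introduced a resource theory whose free processes thermalize Alice's system and act on Bob's through an arbitrary side channel. For a trivial Hamiltonian, the cost of forming $\n$ is governed by the conditional channel min-entropy $S_\infty[A|B]_\n$ of Refs.~\cite{DGP24,CE16}. Exchanging the parties gives a second theory and a second entropy, $S_\infty[B|A]_\n$.

Ref.~\cite{BD26} finds that the two entropies coincide for controlled gates with mutually orthogonal target unitaries, and reads this as comparable signaling in both directions. There is some reason to expect a general law of this kind. The two conditional min-entropies of a pure state are equal, and a unitary gate that signals one way must also signal the other way~\cite{BGNP01}. However, a channel entropy involves an optimization over inputs, and the best input for one party need not suit the other. This leads to two questions.
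\begin{itemize}
\item \textit{If a process is valuable to Alice with Bob as memory, how valuable must it be to Bob with Alice as memory? If it is a unitary gate, how valuable must its inverse be?}
\item \textit{Suppose that a gate is worth little more to Alice than the identity, whatever her Hamiltonian. Does the same hold for Bob, however large the systems are?}
\end{itemize}

\subsection{Main Results}
All systems are finite-dimensional. A \emph{gate} is a unitary $U_{A'B'\to AB}$ with $A'\simeq A$ and $B'\simeq B$. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{4.2cm}|p{4.7cm}|p{5.6cm}|}\hline
\textbf{Processes}&\textbf{Bound}&\textbf{Tightness}\\\hline
Channels with all ports of dimension $d$&$\Delta[B|A]\leq2\Delta[A|B]$&Attained (Theorem~\ref{thm:two})\\\hline
Gates with $|A|=|B|=d$&The four deficits of $U,U^\dagger$ are within a factor of two&Exact range to leading order in $\log d$ (Theorem~\ref{thm:range})\\\hline
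All gates&$2^{w_A}+2^{-w_B}\geq2$&No bound on $w_B$ follows from $w_A<2$ (Theorem~\ref{thm:weak})\\\hline
Limits of gates that tend to the identity&$2^{w_A/2}+2^{-w_B/2}\geq2$&With its mirror image, the exact region (Theorem~\ref{thm:weak})\\\hline
\end{tabular}
\caption{Reciprocity bounds. Each also holds with the parties exchanged.}\label{tab}
\end{table}

If all four ports have dimension $d$, the least conditional min-entropy is $-3\log d$, the value of the swap gate~\cite{BD26}. Define the \emph{deficit} $\Delta[A|B]_\n:=S_\infty[A|B]_\n+3\log d$. Theorem~\ref{thm:two} gives, for every such channel,
\begin{equation}\label{eq:two}
\tfrac12\Delta[A|B]_\n\leq\Delta[B|A]_\n\leq2\Delta[A|B]_\n.
\end{equation}
The same holds for the smoothed entropies and for their asymptotic rates, which determine the conditional purity capacities. A gate and its inverse have four deficits. Theorem~\ref{thm:range} shows that, in units of $\log d$, the closure of their joint range is exactly
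\begin{equation}\label{eq:K}
\mathsf K:=\big\{x\in[0,2]^4:\ \max_ix_i\leq2\min_ix_i\big\}.
\end{equation}

For the second question, let $w_A(U)$ be the supremum, over Alice's Hamiltonians, of the amount by which the conditional max-free energy of a gate $U$ exceeds that of the identity, in bits. Define $w_B(U)$ likewise. Theorem~\ref{thm:sig} shows that $w_A(U)$ equals the max-relative entropy of signaling from Alice to Bob, and that $w_B(U)=w_A(U^\dagger)$. Theorem~\ref{thm:free} states that every gate obeys
\begin{equation}\label{eq:free}
2^{w_A(U)}+2^{-w_B(U)}\geq2 .
\end{equation}
Hence $w_B\leq-\log(2-2^{w_A})$ whenever $w_A<1$, and small surpluses agree to first order, uniformly in the dimensions. In contrast, there are gates with $w_A<2$ and arbitrarily large $w_B$. Reciprocity therefore breaks down at a finite, nonzero threshold. For gates that tend to the identity, Theorem~\ref{thm:weak} gives the exact region of pairs $(w_A,w_B)$, and the threshold is two bits. For unrestricted gates we only locate it between one and two bits.

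Slightly higher, the asymmetry is essentially maximal. Theorem~\ref{thm:diode} gives permutation gates with $w_A\leq4$ that send more than $\log d-1$ qubits from Bob to Alice. Their entanglement-assisted capacities are at most $4$ bits in one direction and more than $2\log d-2$ bits in the other.

\subsection{Related works}
The closest earlier work is that of Harrow and Shor~\cite{HS10}, on the gate capacities of Ref.~\cite{BHLS03}. They proved that inverting a gate exchanges its two entanglement-assisted capacities. They also built a gate that sends $\log d$ bits one way and has entanglement-assisted capacity $O(\log\log d)$ the other way. Linden, Smolin and Winter~\cite{LSW09} independently separated entangling from disentangling power. Our identity $w_B(U)=w_A(U^\dagger)$ is a one-shot counterpart of the reversal rule of Ref.~\cite{HS10}, and our examples borrow its idea of closing one long jump by many short steps. We give both parties a step counter. This replaces $O(\log\log d)$, the best bound we know of, by a constant, so that neither capacity is bounded by any function of the other.

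Divergences from no-signaling maps were used to bound communication in Ref.~\cite{DKQ23}, and other measures of signaling are studied in Refs.~\cite{SXPG24,BPTV25}. Our main tool is the Haagerup tensor norm~\cite{Pau02}. Its variational formula in Lemma~\ref{lem:norm} is a form of Timoney's formula~\cite{Tim07}; we include a proof. In this language, Eq.~\eqref{eq:free} is a theorem on norm-controlled inversion. Its commutative model is Nikolski's theorem for measures on Abelian groups, with the constant $1/\sqrt2$~\cite{Nik99}, recently improved to the sharp constant $1/2$ by Ohrysko~\cite{Ohr26}. Isolating a dominant term and summing a Neumann series is Nikolski's strategy. Those theorems do not apply to our noncommutative algebra, and the question is trivial for unitary elements of a measure algebra, whose inverses have the same norm.

The generalized Stein lemma of Gao, Ji and Liu~\cite{GJL26} shows that the asymptotic rate used below describes both distillation and formation. We need it only for that interpretation.

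\subsection{Outline}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:two} treats trivial Hamiltonians. Section~\ref{sec:sig} relates the surplus to signaling, and Section~\ref{sec:free} proves the dimension-free bounds and gives the examples. Section~\ref{sec:dis} lists what remains open. The longer proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
\subsection{Standard notations and definitions}
Logarithms are to base two, $\pi$ is the maximally mixed state, $\norm{\cdot}_p$ is the Schatten norm, and $x_+:=\max\{x,0\}$. We write $\Ad_X(\cdot):=X(\cdot)X^\dagger$ and $\R^\omega(\cdot):=\tr(\cdot)\,\omega$. The set of channels from $B'$ to $B$ is $\Ch(B',B)$. The unnormalized Choi operator of $\n$ is $\Gamma^\n_{R_AAR_BB}$. Inequalities between maps refer to the completely positive (CP) order, which is the order of their Choi operators.

We use the following standard consequence of Douglas' factorization lemma. If CP maps $\mathcal E,\mathcal F$ have Kraus operators $E_j,F_k$, then
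\begin{equation}\label{eq:kraus}
\mathcal E\leq\lambda\mathcal F\iff E_j=\sum_kc_{jk}F_k\ \text{ for a matrix $c$ with }\norm{c}_\infty^2\leq\lambda.
\end{equation}
We write $\norm{X}_{\rm s}$ for the sum of the operator Schmidt coefficients of $X_{AB}$. This is the trace norm of the coefficient matrix of $X$ in Hilbert--Schmidt orthonormal bases on $A$ and $B$. It is unchanged by taking the adjoint or exchanging the parties.

\subsection{Conditional entropies and free energies}
For a CP map $\n_{A'B'\to AB}$ put
\begin{equation}\label{eq:lam}
\lambda_{A|B}(\n):=\min\{\lambda:\ \n\leq\lambda\,\R^{\one}_{A'\to A}\otimes\Q,\ \Q\in\Ch(B',B)\}.
\end{equation}
Allowing trace-nonincreasing $\Q$ gives the same value. The function $\lambda_{A|B}$ is monotone, subadditive, and submultiplicative under tensor products. For a channel, $S_\infty[A|B]_\n=-\log\lambda_{A|B}(\n)\leq\log|A|$. The smoothed entropy $S^\varepsilon_\infty[A|B]_\n$ is the supremum of $S_\infty[A|B]_\m$ over channels $\m$ within purified channel distance $\varepsilon$ of $\n$. Its asymptotic rate is
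\begin{equation}
\overline S[A|B]_\n:=\lim_{\varepsilon\to0^+}\liminf_{n\to\infty}\frac1nS^\varepsilon_\infty[A^n|B^n]_{\n^{\otimes n}}\ \geq\ S_\infty[A|B]_\n.
\end{equation}
For a Gibbs state $\gamma_A>0$, the conditional max-free energy in bits is
\begin{equation}
F^\gamma[A|B]_\n:=\log\min\{\lambda:\ \n\leq\lambda\,\R^\gamma_{A'\to A}\otimes\Q,\ \Q\in\Ch(B',B)\}.
\end{equation}
Quantities labelled $B|A$ are defined by exchanging the parties. A subscript $U$ stands for $\Ad_U$.

In the normalization of Ref.~\cite{BD26}, the zero-error formation cost of $\n$ is $\frac12F^\gamma[A|B]_\n$, and its conditional purity formation capacity is $\frac12(\log|A|-\overline S[A|B]_\n)$. The free channels form compact convex sets that are closed under tensor products and contain a faithful replacer. For such sets the Stein exponent equals the rate of the smoothed max-relative entropy~\cite{GJL26}, so the distillation capacity has the same value.

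\section{Exchange and time reversal of conditional channel entropy}\label{sec:two}
Ref.~\cite{BD26} observes that, for a gate with $|B|=2$, the square root of Bob's marginal of the Choi operator is proportional to the Choi operator of an optimal side channel. The next lemma shows that this square root gives a useful side channel for every process. Let
\[
\eta(\n):=\min\{\tr G:\ \Gamma^\n\leq G_{R_AA}\otimes\one_{R_BB}\}.
\]

\begin{lemma}\label{lem:root}
Every trace-nonincreasing CP map $\n_{A'B'\to AB}$ satisfies
\begin{equation}
\lambda_{A|B}(\n)^2\leq|A'||B|\,\eta(\n),\qquad\eta(\n)\leq|A'|\,\lambda_{B|A}(\n).
\end{equation}
\end{lemma}
\begin{proof}
The second bound holds because the Choi operator of a channel on $A'$ has trace $|A'|$.

For the first, write $\Gamma=\Gamma^\n$ and $H=\tr_{R_AA}\Gamma$. Suppose $\Gamma\leq G\otimes\one$. By a small perturbation we may take $G=\sum_ig_i\ket i\bra i>0$. For vectors $v=\sum_i\ket i\otimes v_i$ and $z=\sum_i\ket i\otimes z_i$, the Cauchy--Schwarz inequality gives
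\[
|\langle z|v\rangle|^2\leq\tr G\sum_ig_i^{-1}|\langle z_i|v_i\rangle|^2
\leq\tr G\,\bra z\big(G^{-1}\otimes\tr_{R_AA}\ket v\bra v\big)\ket z.
\]
Summing over a rank-one decomposition of $\Gamma$ yields $\Gamma\leq(\tr G)\,G^{-1}\otimes H$.

We now have two commuting upper bounds on $\Gamma$. The operator geometric mean $\#$ is monotone in both arguments, and $C\#D=(CD)^{1/2}$ for commuting $C,D\geq0$~\cite{KA80}. Therefore
\begin{equation}
\Gamma=\Gamma\#\Gamma\leq\sqrt{\tr G}\ \one_{R_AA}\otimes H^{1/2}.
\end{equation}
Kadison's inequality for the unital map $\tr_B/|B|$ gives
\[
(\tr_BH^{1/2})^2\leq|B|\tr_BH\leq|A'||B|\,\one_{R_B}.
\]
So $H^{1/2}/\sqrt{|A'||B|}$ is the Choi operator of a trace-nonincreasing map from $B'$ to $B$, and $\lambda_{A|B}(\n)\leq\sqrt{|A'||B|\tr G}$.
\end{proof}

\begin{theorem}[Factor-two law]\label{thm:two}
For every channel $\n_{A'B'\to AB}$ and every $\varepsilon\in[0,1)$,
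\begin{equation}
S^\varepsilon_\infty[B|A]_\n\leq2S^\varepsilon_\infty[A|B]_\n+\log\big(|A'|^2|B|\big).
\end{equation}
The same inequality holds for $\overline S$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:root} gives the case $\varepsilon=0$. Apply that case to each channel in the smoothing ball and take the supremum. For $\overline S$, apply the result to $\n^{\otimes n}$ and take the limits.
\end{proof}

For ports of equal dimension this is Eq.~\eqref{eq:two}. Equality holds for $\id_A\otimes\R^\pi_B$, whose deficits are $2\log d$ and $4\log d$. That channel is noisy on one side only. The next theorem shows that gates, whose Choi states treat the two parties alike, approach the same ratio.

For a gate with $|A|=|B|=d\geq2$, define
\begin{equation}\label{eq:profile}
\delta(U):=\frac1{\log d}\big(\Delta[A|B]_U,\ \Delta[B|A]_U,\ \Delta[A|B]_{U^\dagger},\ \Delta[B|A]_{U^\dagger}\big).
\end{equation}
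Define $\overline\delta(U)$ in the same way with $\overline S$ in place of $S_\infty$.

\begin{theorem}[Joint range for gates]\label{thm:range}
As $U$ ranges over all gates with $|A|=|B|\geq2$, the closure of the set of points $\delta(U)$ is the polytope $\mathsf K$ of Eq.~\eqref{eq:K}. The same is true of $\overline\delta(U)$.
\end{theorem}
The proof is in Appendix~\ref{app:range}. As an example, take the point $(1,2,2,2)$. Up to $o(\log d)$, it describes gates with a conditional purity capacity of $\frac32\log d$ for Alice. Their capacity for Bob, and both capacities of their inverses, are $\log d$, the value for a product of local unitaries.

\section{Athermality surplus and signaling}\label{sec:sig}
A gate is a resource even when it involves no interaction. To isolate what the interaction contributes, we subtract the value of the identity. At a fixed positive temperature, every $\gamma>0$ is the Gibbs state of some Hamiltonian.

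\begin{definition}
The athermality surplus of a gate $U$ for Alice, and its max-relative entropy of signaling from Alice to Bob, are
\begin{align}
w_A(U)&:=\sup_{\gamma>0}\big(F^\gamma[A|B]_U-F^\gamma[A|B]_{\id}\big),\\
{\rm Sig}_{A\to B}(U)&:=\log\min\{\lambda:\ \tr_A\circ\Ad_U\leq\lambda\,\tr_{A'}\otimes\Q,\ \Q\in\Ch(B',B)\}.
\end{align}
Exchanging the parties defines $w_B(U)$ and ${\rm Sig}_{B\to A}(U)$.
\end{definition}

To a finite decomposition $X=\sum_iK_i\otimes L_i$ of an operator on $AB$ we attach the pair $G=\sum_iK_iK_i^\dagger$, $H=\sum_iL_i^\dagger L_i$. The Haagerup norm is
\begin{equation}
\norm X_h:=\inf\sqrt{\norm G_\infty\norm H_\infty},
\end{equation}
with the infimum over all decompositions. It satisfies $\norm X_\infty\leq\norm X_h$, and multiplying decompositions shows that $\norm{XY}_h\leq\norm X_h\norm Y_h$. In general $\norm{X^\dagger}_h\neq\norm X_h$. For states $\sigma_A,\rho_B$ define the seminorm
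\[
\norm X_{\sigma,\rho}:=\norm{(\sigma^{1/2}\otimes\one)X(\one\otimes\rho^{1/2})}_{\rm s}.
\]

\begin{lemma}\label{lem:norm}
Let $X$ be an operator on $AB$.
\begin{enumerate}
\item[(a)] Every decomposition satisfies $\norm X_{\sigma,\rho}^2\leq\tr(\sigma G)\tr(\rho H)$.
\item[(b)] $\norm X_h=\max_{\sigma,\rho}\norm X_{\sigma,\rho}$, and $\norm\cdot_h$ is multiplicative under tensor products.
\item[(c)] For $\gamma>0$ and $\sigma=\gamma^{-1}/\tr\gamma^{-1}$, we have $2^{F^\gamma[A|B]_{\Ad_X}}=\tr(\gamma^{-1})\max_\rho\norm X_{\sigma,\rho}^2$.
\item[(d)] Let $\{P_j\}$ and $\{Q_k\}$ be families of mutually orthogonal projectors on $A$ and $B$. If $X=\sum_{jk}X_{jk}$ with $X_{jk}=(P_j\otimes\one)X_{jk}(\one\otimes Q_k)$, then $\norm X_h$ is at most the operator norm of the matrix $(\norm{X_{jk}}_h)_{jk}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:norm}.

\begin{theorem}[Surplus equals signaling]\label{thm:sig}
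For every gate $U$,
\begin{equation}
w_A(U)={\rm Sig}_{A\to B}(U)=2\log\norm U_h,\qquad
w_B(U)={\rm Sig}_{B\to A}(U)=2\log\norm{U^\dagger}_h.
\end{equation}
In particular, $w_B(U)=w_A(U^\dagger)$.
\end{theorem}
\begin{proof}
Since $\norm\one_{\sigma,\rho}=1$, Lemma~\ref{lem:norm}(c) gives
\[
F^\gamma[A|B]_U-F^\gamma[A|B]_{\id}=2\log\max_\rho\norm U_{\sigma,\rho}.
\]
As $\gamma$ varies, $\sigma$ ranges over all faithful states. Lemma~\ref{lem:norm}(b) and continuity give $w_A(U)=2\log\norm U_h$.

The map $\tr_A\circ\Ad_U$ has Kraus operators $(\bra j\otimes\one)U$. If $\Q$ has Kraus operators $L_i$, then $\tr_{A'}\otimes\Q$ has Kraus operators $\bra k\otimes L_i$. In Eq.~\eqref{eq:kraus}, set $\bra jK_i\ket k:=c_{j,(k,i)}$, so that $cc^\dagger=\sum_iK_iK_i^\dagger$. Domination with factor $\lambda$ is then equivalent to a decomposition $U=\sum_iK_i\otimes L_i$ with $\norm G_\infty\leq\lambda$. Minimizing over trace-nonincreasing $\Q$, that is, over $H\leq\one$, gives $\norm U_h^2$.

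With the parties exchanged, the relevant product is $\norm{\sum_iL_iL_i^\dagger}_\infty\norm{\sum_iK_i^\dagger K_i}_\infty$. Its infimum is $\norm{U^\dagger}_h^2$.
\end{proof}

The usual domination argument turns this into a bound on communication.

\begin{corollary}\label{cor:cap}
Suppose Alice sends one of $N$ equally likely messages with $n$ uses of a gate $U$. Allow arbitrary shared entanglement, adaptive local operations, and unlimited quantum communication from Bob to Alice. Then Bob decodes correctly with probability at most $2^{nw_A(U)}/N$.
\end{corollary}
\begin{proof}
Let $\omega^z$ be the state of all of Bob's systems for message $z$. We claim that after $k$ uses, $\omega^z\leq2^{kw_A}\zeta$ for a state $\zeta$ independent of $z$. This holds initially. Alice's operations do not change $\omega^z$. Bob's operations, including sending a system away, apply one channel to both sides. By Theorem~\ref{thm:sig}, a use of $U$ leaves Bob with a state at most $2^{w_A}\Q(\omega^z)$, for a fixed channel $\Q$. This proves the claim. For a decoding measurement $\{\Lambda_z\}$ it gives $\sum_z\tr\Lambda_z\omega^z\leq2^{nw_A}$.
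\end{proof}

\section{Dimension-free reciprocity}\label{sec:free}
A decomposition of $U$ can be read as a postselected protocol with a single message from Bob to Alice. We show that, below one bit, one message vector dominates for every input. The gate can then be inverted by a convergent series.

\begin{theorem}[Reciprocity below one bit]\label{thm:free}
Every gate $U$ satisfies $2^{w_A(U)}+2^{-w_B(U)}\geq2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sig}, we must show that $\norm{U^\dagger}_h^{-2}\geq2-\norm U_h^2$. We may assume $\norm U_h<\sqrt2$. Fix $a$ with $\norm U_h<a<\sqrt2$ and write
\begin{equation}\label{eq:dec}
U=a\sum_{i=1}^rK_i\otimes L_i,\qquad\sum_iK_iK_i^\dagger\leq\one,\qquad\sum_iL_i^\dagger L_i=\one.
\end{equation}
The last equality is arranged by appending a term with $K_i=0$. For a unitary $r\times r$ matrix $v$, the substitution $L_i\to\sum_jv_{ij}L_j$, $K_i\to\sum_j\overline{v_{ij}}K_j$ preserves Eq.~\eqref{eq:dec}.

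\textit{Bob's side.} For a state $\rho_B$, the matrix $\widehat\rho_{ij}:=\tr(L_i\rho L_j^\dagger)$ is a state on $\mathbb C^r$. Choose $\rho$ to minimize the largest eigenvalue $t$ of $\widehat\rho$. After a substitution as above, $\widehat\rho$ is diagonal, with entries $t=t_1\geq t_2\geq\cdots$. Applying $\tr_B[(\one\otimes\rho)\,\cdot\,]$ to $U^\dagger U=\one$ gives
\begin{equation}\label{eq:gram}
\sum_it_iK_i^\dagger K_i=a^{-2}\one_A.
\end{equation}
Taking the trace yields $a^{-2}|A|\leq t\sum_i\tr K_iK_i^\dagger\leq t|A|$. Thus $t>1/2$, and $t$ is a simple eigenvalue. Along the segment from $\rho$ to any state $\rho'$, the largest eigenvalue therefore has initial derivative $\tr(\rho'L_1^\dagger L_1)-t$. By minimality this is nonnegative, so
\begin{equation}
L_1^\dagger L_1\geq t\,\one_B.
\end{equation}

\textit{Alice's side.} Let $s$ be the smallest eigenvalue of $K_1^\dagger K_1$. Since $K_1$ is a square matrix, also $K_1K_1^\dagger\geq s\one$. For $i\geq2$, Eq.~\eqref{eq:dec} then gives $\norm{K_i}_\infty^2\leq1-s$. Evaluate Eq.~\eqref{eq:gram} on an eigenvector of $K_1^\dagger K_1$ with eigenvalue $s$. This gives $a^{-2}\leq ts+(1-t)(1-s)$, or equivalently
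\begin{equation}\label{eq:st}
(2s-1)(2t-1)\geq2a^{-2}-1>0.
\end{equation}
In particular $s>1/2$.

\textit{Inversion.} We can now factor
\[
U=a(K_1\otimes\one)(\one+Z)(\one\otimes L_1),\qquad Z:=\sum_{i\geq2}K_1^{-1}K_i\otimes L_iL_1^{-1}.
\]
The pair attached to this decomposition of $Z$ satisfies $G\leq(K_1^\dagger K_1)^{-1}-\one$ and $H\leq(L_1L_1^\dagger)^{-1}-\one$. Hence $\norm Z_h^2\leq(1/s-1)(1/t-1)<1$. The Neumann series and submultiplicativity give
\[
\norm{U^{-1}}_h^{-1}\geq a\sqrt{st}\,(1-\norm Z_h)\geq a\Big(\sqrt{st}-\sqrt{(1-s)(1-t)}\Big).
\]
Finally,
\[
\Big(\sqrt{st}-\sqrt{(1-s)(1-t)}\Big)^2=(2s-1)(2t-1)+\Big(\sqrt{s(1-t)}-\sqrt{t(1-s)}\Big)^2.
\]
With Eq.~\eqref{eq:st}, we obtain $\norm{U^\dagger}_h^{-2}\geq2-a^2$. Let $a$ decrease to $\norm U_h$.
\end{proof}

The assumption $A'\simeq A$ is needed. A unitary that simply hands a system from Bob to Alice signals in one direction only.

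For weak gates the answer is exact. Call $(x,y)\in[0,\infty)^2$ a \emph{weak limit} if there are gates $U_n$, of any dimensions, with $\norm{U_n-\one}_\infty\to0$ and $(w_A(U_n),w_B(U_n))\to(x,y)$.

\begin{theorem}[Exact region for weak gates]\label{thm:weak}
Every gate $U$ satisfies
\begin{equation}\label{eq:weak}
2^{w_A(U)/2}+2^{-w_B(U)/2}\geq2-3\norm{U-\one}_\infty.
\end{equation}
A pair $(x,y)\in[0,\infty)^2$ is a weak limit if and only if
\begin{equation}\label{eq:region}
2^{x/2}+2^{-y/2}\geq2\qquad\text{and}\qquad2^{y/2}+2^{-x/2}\geq2.
\end{equation}
In particular, there are gates with $w_A<2$ and arbitrarily large $w_B$.
\end{theorem}
The proof is in Appendix~\ref{app:weak}. It uses the following family of gates.

\subsection{Examples: Ladder gates}\label{sec:ladder}
Fix integers $m\geq1$ and $q\geq2$, and let
\begin{equation}
A=\bigoplus_{j=0}^mA_j,\quad A_j=(\mathbb C^q)^{\otimes(m-j)},\qquad
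B=\bigoplus_{j=0}^mB_j,\quad B_j=(\mathbb C^q)^{\otimes j}.
\end{equation}
Each subspace $A_j\otimes B_j$ is a row of $m$ qudits, of which Bob holds the last $j$. Let $T_{jk}$ map $A_k\otimes B_k$ to $A_j\otimes B_j$ as the identity on this row, and let it vanish on the orthogonal complement. The $T_{jk}$ are matrix units. For an $(m+1)\times(m+1)$ matrix $c$, put $T(c):=\sum_{jk}c_{jk}T_{jk}$. Every unitary matrix $u$ then defines a gate
\begin{equation}
U_u:=\one+T(u-\one),\qquad U_u^\dagger=U_{u^\dagger},\qquad\norm{U_u-\one}_\infty=\norm{u-\one}_\infty.
\end{equation}

\begin{lemma}\label{lem:ladder}
$\norm{T(c)}_h$ equals the operator norm of the matrix $\big(|c_{jk}|\,q^{(j-k)_+}\big)_{jk}$.
\end{lemma}
\begin{proof}
Let $z$ label a basis of the qudits that change hands, and let $D=q^{|j-k|}$ be their dimension. Then
\[
T_{jk}=\begin{cases}
\sum_z(\one_{A_j}\otimes\bra z)\otimes(\ket z\otimes\one_{B_k}),&j>k,\\
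\sum_z(\one_{A_k}\otimes\ket z)\otimes(\bra z\otimes\one_{B_j}),&j\leq k.
\end{cases}
\]
In the first case $\norm G_\infty=\norm H_\infty=D$, and in the second both norms are $1$. Lemma~\ref{lem:norm}(d) gives the upper bound.

For the lower bound, take nonnegative unit vectors $x,y$, and set $\sigma=\bigoplus_jx_j^2\pi_{A_j}$ and $\rho=\bigoplus_ky_k^2\pi_{B_k}$. After weighting by $\sigma^{1/2}$ and $\rho^{1/2}$, the factors for distinct triples $(j,k,z)$ are orthogonal on each side. Each of the $D$ terms of $T_{jk}$ has Hilbert--Schmidt norm $x_jy_k$ if $j>k$, and $x_jy_k/D$ otherwise. Thus $\norm{T(c)}_{\sigma,\rho}=\sum_{jk}x_jy_k|c_{jk}|q^{(j-k)_+}$. Maximize over $x,y$ and use Lemma~\ref{lem:norm}(b).
\end{proof}

\begin{theorem}[A unitary diode]\label{thm:diode}
For every $m\geq1$ there is a permutation gate with $|A|=|B|=d=2^{m+1}-1$ such that:
\begin{enumerate}
\item[(a)] One use sends $m>\log d-1$ qubits from Bob to Alice without error. Its entanglement-assisted classical capacity in that direction, and $w_B$, are at least $2m$.
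\item[(b)] $w_A\leq4$. Its entanglement-assisted classical capacity from Alice to Bob is at most four bits, even with free quantum communication from Bob to Alice.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $q=2$, and let $u$ be the cyclic shift $k\mapsto k+1$ modulo $m+1$. The gate $U_u$ maps $A_m\otimes B_m$, where Bob holds all $m$ qubits, onto $A_0\otimes B_0$, where Alice holds them. Superdense coding, together with Corollary~\ref{cor:cap} for the exchanged parties, gives (a).

For $c=u-\one$, the matrix in Lemma~\ref{lem:ladder} is the identity plus a weighted permutation matrix with weights at most $2$. Hence $\norm{U_u}_h\leq1+3=4$. Theorem~\ref{thm:sig} and Corollary~\ref{cor:cap} give (b).
\end{proof}

\section{Discussions}\label{sec:dis}
The equality $S_\infty[A|B]=S_\infty[B|A]$ found for orthogonal controlled gates in Ref.~\cite{BD26} fails in general, but two forms of reciprocity survive. Measured from the swap gate, the two entropies of a channel with ports of equal dimension agree up to a factor of two. Measured from the identity, and optimized over Hamiltonians, the two free energies of a gate control each other below one bit and can decouple at two bits.

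We have not determined the threshold for unrestricted gates. We conjecture that Eq.~\eqref{eq:region} holds for all gates. It would then describe the closure of the full set of pairs $(w_A,w_B)$, and the threshold would be two bits, the surplus of the two-qubit swap. We also do not know whether Theorem~\ref{thm:two} holds for the single-use von Neumann entropy $S[A|B]$. Finally, Theorem~\ref{thm:free} concerns zero-error quantities. It does not decide whether a small entanglement-assisted capacity in one direction bounds the capacity in the other, while Theorem~\ref{thm:diode} shows that a capacity of at most four bits does not.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
\begin{proof}
(a) We have $\norm X_{\sigma,\rho}\leq\sum_i\norm{\sigma^{1/2}K_i}_2\norm{L_i\rho^{1/2}}_2$, and the Cauchy--Schwarz inequality finishes the proof. If $\sigma,\rho>0$, equality is attained. Indeed, take a Schmidt decomposition $\sum_is_iE_i\otimes F_i$ of the weighted operator, and set $K_i=\sqrt{s_i}\,\sigma^{-1/2}E_i$ and $L_i=\sqrt{s_i}\,F_i\rho^{-1/2}$.

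(b) The set $\mathcal C$ of pairs $(G,H)$ attached to decompositions of $X$ is convex. To see this, concatenate two decompositions after multiplying all factors of one by $\sqrt p$ and all factors of the other by $\sqrt{1-p}$. The set is also invariant under $(G,H)\mapsto(rG,H/r)$ for $r>0$. Geometric means may therefore be replaced by arithmetic means in infima over $\mathcal C$. Put
\[
f(\sigma,\rho):=\inf_{\mathcal C}\tfrac12(\tr\sigma G+\tr\rho H).
\]
By (a), $f(\sigma,\rho)=\norm X_{\sigma,\rho}$ for faithful states. Since $f$ is concave and nonnegative, its supremum over either or both arguments is approached on faithful states. Also, $\norm X_{\sigma,\rho}$ is continuous in the states. The sets of states are compact and convex, so Sion's minimax theorem gives
\begin{equation}\label{eq:minimax}
\norm X_h=\max_{\sigma,\rho}\norm X_{\sigma,\rho},\qquad
\inf_{\mathcal C}\tr(\sigma G)\norm H_\infty=\max_\rho\norm X_{\sigma,\rho}^2\quad(\sigma>0).
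\end{equation}
Product decompositions give $\norm{X\otimes Y}_h\leq\norm X_h\norm Y_h$, and product states give the reverse inequality.

(c) Let $\Q$ be trace-nonincreasing, with Kraus operators $L_i$. Then $\R^\gamma\otimes\Q$ has Kraus operators $\gamma^{1/2}\ket j\bra k\otimes L_i$. By Eq.~\eqref{eq:kraus}, $\Ad_X\leq\lambda\R^\gamma\otimes\Q$ holds exactly when $X=\sum_iK_i\otimes L_i$ with $\sum_i\norm{\gamma^{-1/2}K_i}_2^2\leq\lambda$. The least $\lambda$ over all $\Q$ is thus $\inf_{\mathcal C}\tr(\gamma^{-1}G)\norm H_\infty$. Now use Eq.~\eqref{eq:minimax}.

(d) In a decomposition of $X_{jk}$ we may replace $K_i$ by $P_jK_i$ and $L_i$ by $L_iQ_k$. Then (a) gives $\norm{X_{jk}}_{\sigma,\rho}\leq\sqrt{\tr\sigma P_j}\,\norm{X_{jk}}_h\sqrt{\tr\rho Q_k}$. Sum over $j,k$ and use (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}
We first record a test that bounds $\overline S$ from above. Let Alice input half of a maximally entangled state of Schmidt rank $k$, with a $k$-dimensional reference. Let Bob input part of any pure state $\phi_{R_BB'}$. Let $p$ be the largest eigenvalue of the $R_BB$ marginal of the output of $U$. Define $\ell(U)$ as the supremum of $k/p$ over these choices. It is supermultiplicative under tensor products.

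\begin{lemma}\label{lem:test}
For every gate, $|A|\leq\ell(U)\leq2^{-\overline S[A|B]_U}\leq\lambda_{A|B}(\Ad_U)$.
\end{lemma}
\begin{proof}
The first inequality follows by taking $k=|A|$, and the last is $S_\infty\leq\overline S$. For the middle one, let $\psi$ be the input and $\omega=U\psi$. Suppose that $\m\leq\lambda\R^\one\otimes\Q$ is within distance $\varepsilon$ of $\Ad_U^{\otimes n}$. Then
\[
1-\varepsilon^2\leq\bra{\omega^{\otimes n}}\m(\psi^{\otimes n})\ket{\omega^{\otimes n}}
\leq\lambda k^{-n}\bra{\omega^{\otimes n}}\one\otimes\Q(\phi^{\otimes n})\ket{\omega^{\otimes n}}\leq\lambda(p/k)^n.
\]
Take logarithms, divide by $n$, and pass to the limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Let $\lambda_i(U)$ and $\ell_i(U)$, for $i=1,\dots,4$, be the versions of $\lambda_{A|B}(\Ad_U)$ and $\ell(U)$ that belong to the four entries of Eq.~\eqref{eq:profile}.

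\textit{Containment in $\mathsf K$.} Lemma~\ref{lem:test} gives $\delta_i\leq\overline\delta_i\leq2$. The formula for the conditional min-entropy of a pure state~\cite{KRS09} says that $\eta(\Ad_X)=\norm X_{\rm s}^2$. This value is invariant under adjoints and under exchange of the parties. So, for every contraction $X$ and all $i,j$, Lemma~\ref{lem:root} gives
\begin{equation}\label{eq:ij}
\lambda_i(X)^2\leq d^2\norm X_{\rm s}^2\leq d^3\lambda_j(X).
\end{equation}
For $X=U$ this reads $\delta_j\leq2\delta_i$, and the case $i=j$ gives $\delta_i\geq0$. Hence $\delta(U)\in\mathsf K$.

For $\overline\delta$ we must transfer a smoothing of $U$ to a smoothing of $U^\dagger$. We use the minimax argument of Ref.~\cite{KSW08}, followed by a completion with a replacer as in Ref.~\cite{GJL26}. Since $U$ and $U^\dagger$ play symmetric roles, it suffices to treat $j\in\{1,2\}$.

Let $\m$ be a channel within distance $\varepsilon$ of $\Ad_U$, with Kraus operators $M_k$. Let $\mu$ be $\lambda_{A|B}(\m)$ if $j=1$ and $\lambda_{B|A}(\m)$ if $j=2$. For every state $\rho$ we have $\sum_k|\tr\rho U^\dagger M_k|^2\geq1-\varepsilon^2$. Thus
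\[
\min_\rho\max_{\norm c_2\leq1}\re\sum_kc_k\tr\rho U^\dagger M_k\geq\sqrt{1-\varepsilon^2}.
\]
By the minimax theorem, some $X=\sum_kc_kM_k$ with $\norm c_2\leq1$ satisfies $\re(U^\dagger X)\geq\sqrt{1-\varepsilon^2}\,\one$. Conjugating by $U$ gives the same bound for $\re(UX^\dagger)$. By Eq.~\eqref{eq:kraus}, $\Ad_X\leq\m$, so $X$ is a contraction with $\lambda_j(X)\leq\mu$.

For $Y=X$ and $Y=X^\dagger$, the channels
\[
\Ad_Y+\tr[(\one-Y^\dagger Y)\,\cdot\,]\,\pi_{AB}
\]
are therefore within distance $\varepsilon$ of $\Ad_U$ and $\Ad_{U^\dagger}$, respectively. The second term is at most $\R^\pi\otimes\R^\pi$. By Eq.~\eqref{eq:ij} and $\mu\geq1/d$, both $\lambda_{A|B}$ and $\lambda_{B|A}$ of both channels are at most
\[
\sqrt{d^3\mu}+1/d\leq2\sqrt{d^3\mu}.
\]
The smoothed deficits thus obey $\Delta_j^\varepsilon\leq2\Delta_i^\varepsilon+2$. Applying this to $U^{\otimes n}$ gives $\overline\delta_j\leq2\overline\delta_i$, so $\overline\delta(U)\in\mathsf K$.

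\textit{A gate with one exceptional entry.} Let $A=B=\mathbb C^{m+1}\otimes(\mathbb C^2)^{\otimes m}$. For a bit string $x$, let $x^{(j)}$ be its first $j$ bits, padded with zeros to length $m$. For $0\leq j,k\leq m$ and $x\in\{0,1\}^m$, put
\[
\ket{e_{j,x}}:=\ket{j,x}_A\ket{j,x^{(j)}}_B,\qquad C_{jk}:=\sum_x\ket{e_{j,x}}\bra{e_{k,x}}.
\]
Define the permutation gate
\begin{equation}
V:=\one+Y+C_{m0},\qquad Y:=\sum_{j=1}^mC_{j-1,j}-\sum_{j=0}^mC_{jj}.
\end{equation}
It copies all of $x$ to Bob in one step, and erases the copy one bit at a time.

Let $l=\max\{j,k\}$, and let $\Pi_y$ project onto the strings with prefix $y\in\{0,1\}^l$. Then
\[
C_{jk}=\sum_y(\ket j\bra k\otimes\Pi_y)\otimes\ket{j,y^{(j)}}\bra{k,y^{(k)}}.
\]
For this decomposition, $\norm G_\infty=1$, $\norm H_\infty=2^{(j-k)_+}$ and $\tr H=2^l$. Hence $\norm{C_{jk}}_h\leq2^{(j-k)_+/2}$, and Lemma~\ref{lem:norm}(d) gives $\norm Y_h,\norm{Y^\dagger}_h\leq3$.

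By Lemma~\ref{lem:norm}(c) with $\gamma=\pi$, we have $\lambda_i(X)=d\,N_i(X)^2$ for the norms
\begin{align*}
N_1(X)&=\max_\rho\norm X_{\pi,\rho},&N_2(X)&=\max_\sigma\norm{X^\dagger}_{\sigma,\pi},\\
N_3(X)&=\max_\rho\norm{X^\dagger}_{\pi,\rho},&N_4(X)&=\max_\sigma\norm X_{\sigma,\pi}.
\end{align*}
All four are at most $3$ on $Y$. On $C_{m0}$ we have $N_1\leq2^{m/2}$ and $N_2,N_3\leq\norm{C_{0m}}_h\leq1$, while Lemma~\ref{lem:norm}(a) gives $N_4^2\leq2^m/d\leq1$. Therefore
\begin{equation}\label{eq:V}
N_1(V-\one)\leq3+2^{m/2},\qquad N_i(V-\one)\leq4\quad(i\neq1).
\end{equation}
Moreover, $V\ket{0,x}\ket{0,0}=\ket{m,x}\ket{m,x}$. The test above then has $k=2^m$ and $p=2^{-m}$, so $\ell_1(V)\geq4^m$. All these estimates remain valid when $A$ and $B$ are enlarged and $V-\one$ is extended by zero.

\textit{All of $\mathsf K$.} Inversion and exchange of the parties permute the four entries transitively. So for each $i$ there is a gate $V^{(i)}$ with the same estimates and with exceptional entry $i$.

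Take $A=\bigoplus_{i=1}^4A^{(i)}$ and $B=\bigoplus_{i=1}^4B^{(i)}$, of dimension $d=4(m+1)2^m$. For $J\subseteq\{1,2,3,4\}$, let $V_{J,m}$ act as $V^{(i)}$ on $A^{(i)}\otimes B^{(i)}$ for each $i\in J$, and as the identity elsewhere. Eq.~\eqref{eq:V}, the triangle inequality and Lemma~\ref{lem:test} give
\[
d\leq\ell_i\leq\lambda_i\leq17^2d\quad(i\notin J),\qquad
4^m\leq\ell_i\leq\lambda_i\leq(17+2^{m/2})^2d\quad(i\in J).
\]
Let $v^J_i=1$ for $i\in J$, and $v^J_i=2$ otherwise. Then both $\log\ell_i$ and $\log\lambda_i$ of $V_{J,m}$ equal $(3-v^J_i)m+O(\log(m+1))$. The swap of two $m$-qubit registers has $\ell_i=\lambda_i=2^{3m}$.

Every nonzero $x\in\mathsf K$ is $\frac12\max_ix_i$ times a point of $[1,2]^4$. Hence every $x\in\mathsf K$ can be written as $\sum_Jt_Jv^J$, with $t_J\geq0$ and $t_0:=1-\sum_Jt_J\geq0$. Let $U_m$ be the tensor product of the sixteen gates $V_{J,1+\lfloor t_Jm\rfloor}$ and a swap of two registers of $1+\lfloor t_0m\rfloor$ qubits. Its local dimension satisfies $\log d=m+O(\log m)$.

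Since $\ell_i$ is supermultiplicative and $\lambda_i$ is submultiplicative, both $\log\ell_i(U_m)$ and $\log\lambda_i(U_m)$ equal $(3-x_i)m+O(\log m)$. By Lemma~\ref{lem:test}, $\delta(U_m)$ and $\overline\delta(U_m)$ both converge to $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
\begin{proof}
We use the coordinates $a=\norm U_h=2^{w_A/2}$ and $b=\norm{U^\dagger}_h=2^{w_B/2}$.

\textit{The inequality.} Put $X=U-\one$ and $\epsilon=\norm X_\infty$, and fix states $\sigma,\rho$. Choose Hilbert--Schmidt orthonormal bases whose first elements are $\sigma^{1/2}$ and $\rho^{1/2}$. Let $\widehat X$ be the coefficient matrix of $(\sigma^{1/2}\otimes\one)X(\one\otimes\rho^{1/2})$. The corresponding matrix for $\one$ is the matrix unit $E_{11}$.

The first column of $\widehat X$ represents $\sigma^{1/2}\tr_B[(\one\otimes\rho)X]$, and the first row represents $\tr_A[(\sigma\otimes\one)X]\rho^{1/2}$. Each has Euclidean norm at most $\epsilon$. Let $\widehat X'$ be $\widehat X$ with this row and column deleted. Pinching does not increase the trace norm, so
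\[
\norm{E_{11}+\widehat X}_1\geq|1+\widehat X_{11}|+\norm{\widehat X'}_1\geq1-\epsilon+\norm{\widehat X}_1-2\epsilon.
\]
Maximizing over $\sigma,\rho$, and using the triangle inequality for the upper bound, gives
\begin{equation}\label{eq:add}
1+\norm{U-\one}_h-3\epsilon\leq\norm U_h\leq1+\norm{U-\one}_h.
\end{equation}
The identity $U^\dagger=\one-XU^\dagger$ now gives $b\leq1+(a-1+3\epsilon)b$, which is Eq.~\eqref{eq:weak}. Applying it to $U_n$ and $U_n^\dagger$ shows that every weak limit obeys Eq.~\eqref{eq:region}.

\textit{The boundary.} The set $\mathcal W$ of weak limits, in the coordinates $(a,b)$, is closed by a diagonal argument. It is symmetric, by inversion. It is closed under coordinatewise products, by tensoring gates and Lemma~\ref{lem:norm}(b).

Fix $\xi\in[0,1)$ and $m\geq1$, and use the ladder of Section~\ref{sec:ladder}. Put $s=\xi/q$ and $c=\sqrt{1-s^2}$. Let $g_k$ be the rotation
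\[
e_k\mapsto ce_k+se_{k+1},\qquad e_{k+1}\mapsto-se_k+ce_{k+1},
\]
which fixes the other basis vectors. The matrix $u=g_0g_1\cdots g_{m-1}$ has entries
\[
u_{jk}=\begin{cases}0,&j>k+1,\\ s,&j=k+1,\\ (-s)^{k-j}c^{[j>0]+[k<m]},&j\leq k,\end{cases}
\]
where a bracket is $1$ if its condition holds and $0$ otherwise.

Let $q\to\infty$ with $m$ fixed. Then $\norm{u-\one}_\infty\to0$. Let $N$ be the matrix with ones on the first subdiagonal. The matrix of Lemma~\ref{lem:ladder} tends to $\xi N$ for $u-\one$, and to $\sum_{l=1}^m\xi^lN^l$ for $u^\dagger-\one$. By Eq.~\eqref{eq:add},
\[
\Big(1+\xi,\ 1+\Big\|\sum_{l=1}^m\xi^lN^l\Big\|_\infty\Big)\in\mathcal W.
\]
The last norm is at most $\sum_{l=1}^m\xi^l$. Testing on the uniform vector shows that it is at least $\sum_{l=1}^m(1-\frac l{m+1})\xi^l$. Letting $m\to\infty$, we obtain
\begin{equation}\label{eq:curve}
\big(1+\xi,\ (1-\xi)^{-1}\big)\in\mathcal W\qquad(0\leq\xi<1).
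\end{equation}
Taking $\xi$ close to $1$ gives gates with $w_A<2$ and arbitrarily large $w_B$.

\textit{The interior.} For $\tau\geq0$, take the $n$th power of the point \eqref{eq:curve} with $\xi=\tau/n$. As $n\to\infty$, this shows that $(e^\tau,e^\tau)\in\mathcal W$.

Now let $1\leq a\leq b$ satisfy $a+1/b\geq2$, and put $\xi=\sqrt{1-a/b}$. The assumed inequality is equivalent to $(a-1)^2\geq\xi^2$, so $\kappa:=a/(1+\xi)\geq1$. The pair $(a,b)$ is the product of $(\kappa,\kappa)$ and the point \eqref{eq:curve}, and so lies in $\mathcal W$. The case $b\leq a$ follows by symmetry.
\end{proof}

\end{document}
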